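# Stochastic training of infinitely wide two-layer networks for the Poisson equation: a kinetic limit that does not converge to the solution

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies the infinite-width limit of stochastic gradient descent for the Ritz energy of the Poisson–Neumann problem, with the regularized hat activation of Dus and Ehrlacher. Their approximation estimates take the sharpness of the activation equal to the width $m$, and their learning rate is $1/(2nm)$ for batches of size $n$. We show that, with both choices, the sampling noise survives although the learning rate vanishes. Every limit point solves a kinetic equation in which the neurons make jumps of finite size.

We then prove that, if the source is nonzero almost everywhere, no solution of this equation converges to the solution of the Poisson problem. Over long times, the average $H^1$ error stays above a positive constant that does not depend on the initial distribution. Neither convergence of the curve nor a time-uniform bound on the weights is assumed. The proof starts from a rigidity property: a network whose neurons do not jump solves an eikonal equation.

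## 1 Introduction

### 1.1 Literature review

The deep Ritz method [2] solves an elliptic equation by minimizing its energy over neural networks. For the Neumann problem on the cube, Barron sources have Barron solutions [3], which makes two-layer networks natural candidates. Dus and Ehrlacher [1] describe their training by a Wasserstein gradient curve, using a compactly supported activation whose corners are smoothed at scale $1/\tau$. Their main theorem states that, under a support hypothesis, the limit of a convergent curve solves the equation.

That analysis keeps $\tau$ fixed and uses exact gradients. Two other parts of [1] tie the scheme to the width. The approximation estimates (Theorems 1 and 3) are stated for $\tau=m$, and the stochastic algorithm (Section 4.1) has learning rate $1/(2nm)$. We ask what the algorithm becomes at infinite width when both prescriptions are followed, and whether it still solves the equation. Earlier work bears on three aspects of this question.

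- *Does the sampling noise survive at infinite width?* It does not for a fixed smooth activation and a vanishing step [5, 6]. For a step that does not vanish, De Bortoli et al. [7] derive a McKean–Vlasov diffusion from a diffusion model of the algorithm. Burger and Rossi [8] study kinetic models in which the label of the sample jumps while the parameters move continuously.

- *What is the effect of the corners?* The gradient of the Ritz energy contains the second derivative of the activation. For nonsmooth activations, automatic differentiation misses the resulting interface terms, and the sampled gradient is biased [9, 10]. In our setting the activation is smooth and the sampled gradient is unbiased at every width.

- *Does the limit dynamics find the solution?* For gradient curves, the conditional theorem of Chizat and Bach [4] has been extended in [1, 11]. Non-convergence results for non-vanishing steps, such as [12], concern the parameters of a finite-dimensional model. At infinite width, restless parameters are not in themselves an obstruction. The output depends only on their law, which may settle while every neuron keeps moving, and the outer weights might grow to compensate for the noise.

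We derive a jump equation from the discrete algorithm and show that no such compensation is possible. To our knowledge, neither result appears in the literature. One step uses maximal functions along trajectories, an idea due to Crippa and De Lellis [13].

Section 2 gives the setting and the statements. The kinetic limit is proved in Section 3 and the lower bound on the error in Section 4.

**Notation.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\mathcal H$ for the $(d-1)$-dimensional Hausdorff measure. Given a unit vector $w$, we set $y^\perp:=y-(w\cdot y)w$.

## 2 Preliminaries

### 2.1 Problem setting

Let $\Omega=[0,1]^d$ with $d\ge1$. The source is a Barron function of mean zero:
$$f=\sum_{k\in\mathbb N^d\setminus\{0\}}f_k\prod_{i=1}^d\cos(\pi k_ix_i),\qquad \sum_k|f_k|<\infty .$$
The mean-zero solution of
$$-\Delta u^\star=f\ \text{ in }\Omega,\qquad \partial_nu^\star=0\ \text{ on }\partial\Omega$$
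belongs to $C^2(\Omega)$ and satisfies $\nabla u^\star(0)=0$, as its cosine series shows. It minimizes
$$\mathcal E(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-fu\Big)+\tfrac12\bar u^2,\qquad \bar u:=\int_\Omega u .$$

### 2.2 Activation function

As in [1], let $\rho$ be the probability density proportional to $\exp(-\frac12\tan^2(\pi s/2))$ on $(-1,1)$, and let $\sigma_\tau$ be the convolution of $z\mapsto z_+$ with $\tau\rho(\tau\,\cdot)$. The hat and its regularization are
$$h(z)=(1-|z|)_+,\qquad h_\tau(z)=\sigma_\tau(z+1)-\sigma_\tau(2z)+\sigma_\tau(z-1),\qquad \tau\ge2 .$$

The index $j$ always ranges over the corners $-1,0,1$. Set
$$s_{\pm1}=1,\quad \rho_{\pm1}=\rho,\quad\gamma_{\pm1}=1,\qquad s_0=\tfrac12,\quad\rho_0=-4\rho(2\,\cdot),\quad\gamma_0=-2 .$$
Then $h''=\sum_j\gamma_j\delta_j$, and $h_\tau,h_\tau'$ are bounded uniformly in $\tau$. Moreover, $h_\tau=h$ outside the intervals $|z-j|<s_j/\tau$, and
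$$h_\tau''(j+s/\tau)=\tau\rho_j(s)\qquad\text{for }|s|<s_j.\tag{1}$$

On $(-s_j,s_j)$, the derivative $\rho_j'$ vanishes only at $0$. The image of Lebesgue measure on this interval under $\rho_j$ therefore has a density $p_j$. This density has compact support, mass $2s_j$ and first moment $\gamma_j$.

### 2.3 Stochastic gradient descent

A neuron is a point $\theta=(c,a,\omega)$ of $\Theta=\mathbb R^2\times\mathcal C$, where $\omega=(w,b)\in\mathcal C=S^{d-1}\times\mathbb R$. These spaces carry their volume measures. Writing $z=w\cdot x+b$, we define
$$\Phi_\tau(\theta;x)=c+ah_\tau(z),\qquad P_\tau\mu=\int\Phi_\tau(\theta;\cdot)\,d\mu(\theta),$$
and $P\mu$ likewise with $h$ in place of $h_\tau$.

Fix the batch size $n$. The neurons $\theta_1^0,\dots,\theta_m^0$ are drawn independently from a law $\mu_0$. At step $k$, let $u^k=\frac1m\sum_i\Phi_\tau(\theta_i^k;\cdot)$, and draw fresh independent uniform points $x_{k1},\dots,x_{kn}$ in $\Omega$. Let $\hat u^k$ be the average of $u^k$ over a second independent batch. Each neuron receives the tangent increment
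$$-\frac\eta n\sum_{l=1}^n\nabla_\theta\Big[\nabla u^k(x_{kl})\cdot\nabla_x\Phi_\tau(\theta;x_{kl})+(\hat u^k-f(x_{kl}))\Phi_\tau(\theta;x_{kl})\Big]_{\theta=\theta_i^k},\tag{2}$$
after which $w$ is normalized. The conditional mean of (2) is $\eta$ times the velocity of the gradient curve of [1]. Clipping $b$ to $[-\sqrt d-2,\sqrt d+2]$, the range used there, would not change any $u^k$.

With $g=\hat u-f(x)$, the gradient of the bracket is
$$G_\tau+A(x)\,h_\tau''(z)\,(0,0,x^\perp,1),\qquad A(x):=a\,w\cdot\nabla u(x),\tag{3}$$
where
$$G_\tau=\Big(g,\ \ h_\tau'(z)\,w\cdot\nabla u+gh_\tau(z),\ \ ah_\tau'(z)(\nabla u+gx)^\perp,\ \ ag\,h_\tau'(z)\Big).$$

We study the regime
$$m\to\infty,\qquad \tau\to\infty,\qquad \eta\tau/n\to\kappa\in(0,\infty).\tag{4}$$
The choices $\tau=m$ and $\eta=1/(2nm)$ give $\kappa=1/(2n^2)$.

### 2.4 Kinetic curves

Let $G$ be obtained from $G_\tau$ by replacing $h_\tau$ with $h$ and $\hat u$ with $\bar u$. Define the drift
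$$V[u](\theta)=-\int_\Omega G\,dx .$$

The corners of a neuron lie on the sections $H_j(\omega)=\{x\in\Omega:w\cdot x+b=j\}$, whose union we denote by $H(\omega)$. Jumps are indexed by *marks* $(x,r)$, distributed according to
$$\Lambda_\omega(dx,dr)=\sum_j\mathcal H|_{H_j(\omega)}(dx)\,p_j(r)\,dr .$$
The mass of $\Lambda_\omega$ is bounded uniformly in $\omega$. The mark $(x,r)$ sends $\theta$ to
$$\theta'=\mathcal J\big(\theta,x,\kappa rA(x)\big),\qquad \mathcal J(\theta,x,\alpha):=\Big(c,\ a,\ \frac{w-\alpha x^\perp}{|w-\alpha x^\perp|},\ b-\alpha\Big).$$

**Definition 1.** A *kinetic curve* is a narrowly continuous family $(\mu_t)_{t\ge0}$ of absolutely continuous probability measures on $\Theta$, supported in a common compact set on each bounded time interval, with the following property. For $u_t=P\mu_t$ and every $\varphi\in C^1(\Theta)$,
$$\frac d{dt}\int\varphi\,d\mu_t=\int\Big[V[u_t]\cdot\nabla\varphi(\theta)+\frac1\kappa\int\big(\varphi(\theta')-\varphi(\theta)\big)\,d\Lambda_\omega\Big]d\mu_t(\theta)\tag{5}$$
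in the sense of distributions.

Absolute continuity makes $\nabla u_t(x)=\int aw\,h'(z)\,d\mu_t$ continuous in $(t,x)$, so the jumps are well defined. For a general measure we define $\nabla u$ by the same integral, with $h'=0$ at the corners.

**Definition 2.** A mark $(x,r)$ with $x\in H_j(\omega)$, and the corresponding jump, are *$\delta$-good* if
$$|a|\ge\delta,\qquad\delta\le|A(x)|\le1/\delta,\qquad|r|\ge\delta,\qquad p_j(r)\le1/\delta .$$

**Lemma 1.** *The restriction of $\Lambda_\omega$ to $\delta$-good marks is mapped by $(x,r)\mapsto\omega'$ to a measure with density at most $C(\delta,\kappa,d)$. The restriction to $\{A\ne0\}$ has an absolutely continuous image.*

*Proof.* Fix $j$ and put $\alpha=\kappa rA(x)$. On good marks, $\kappa\delta^2\le|\alpha|\le C\kappa/\delta$, and the density in the variables $(x,\alpha)$ is at most $1/(\kappa\delta^2)$. For $\alpha\neq0$, the map $(x,\alpha)\mapsto\omega'$ is injective, with Jacobian $|\alpha|^{d-1}(1+\alpha^2|x^\perp|^2)^{-d/2}$. This proves the first claim. The second follows by letting $\delta\to0$. ∎

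### 2.5 Main results

#### 2.5.1 Link with the algorithm

Let $\mu^m_t$ be the empirical measure of the neurons after $\lfloor t/\eta\rfloor$ steps.

**Theorem 1.** *Assume (4), and let $\mu_0$ be absolutely continuous with compact support. The laws of $\mu^m$ are tight in $L^1_{\rm loc}(\mathbb R_+;(\mathcal P_1(\Theta),W_1))$. Every limit point is concentrated on kinetic curves starting from $\mu_0$. In particular, such curves exist for all time.*

#### 2.5.2 Absence of convergence

**Theorem 2.** *Assume that $f\ne0$ almost everywhere, and let $\kappa>0$. There exist $\varepsilon_0,T_0>0$, depending only on $f,\kappa,d$, with the following property. If $(\mu_t)$ is a kinetic curve with $|a|\le R_0$ on $\operatorname{Supp}\mu_0$, then*
$$\frac1T\int_0^T\|u_t-u^\star\|_{H^1(\Omega)}\,dt\ \ge\ \varepsilon_0\qquad\text{for all }T\ge T_0(1+R_0).$$

The assumption holds for every nonzero trigonometric polynomial, hence for all the sources tested in [1]. The initial measure may satisfy the support hypothesis of [1].

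**Corollary 1.** *Under the assumptions of Theorems 1 and 2, for every $T\ge T_0(1+R_0)$,*
$$\lim_{m\to\infty}\mathbb P\Big(\frac1T\int_0^T\|u^{\lfloor t/\eta\rfloor}-u^\star\|_{H^1(\Omega)}\,dt>\frac{\varepsilon_0}2\Big)=1 .$$

When the weights stay bounded, a simpler argument covers every nonzero source and gives the dependence on $\kappa$, in a stronger norm.

**Proposition 1.** *If $f\not\equiv0$, there is $c(f,d)>0$ such that every kinetic curve supported in $\{|a|\le R\}$ for all time satisfies*
$$\limsup_{t\to\infty}\|u_t-u^\star\|_{W^{1,\infty}(\Omega)}\ge c(f,d)\min(1,\kappa/R).$$

## 3 Kinetic curve

Neurons whose corners coincide are hit by the same samples, so their noise does not average out. We first identify the limit away from such clusters, and then show that clusters cannot form.

### 3.1 Limit of the jump operator

Let $S_\tau(\omega)$ be the set of $x\in\Omega$ such that $|z-j|<s_j/\tau$ for some $j$. It satisfies $|S_\tau(\omega)|\le C/\tau$. For a measure $\mu$ and a continuous function $\Psi$ on $\Theta^2$, set
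$$\theta'_m(x)=\mathcal J\Big(\theta,x,\frac\eta nh_\tau''(z)\,a\,w\cdot\nabla P_\tau\mu(x)\Big),$$
$$Q_m\Psi(\theta,\mu)=\frac n\eta\int_{S_\tau(\omega)}\Psi(\theta,\theta'_m(x))\,dx,\qquad Q\Psi(\theta,\mu)=\frac1\kappa\int\Psi(\theta,\theta')\,d\Lambda_\omega .$$
The overlap of a neuron with the others is measured by
$$O_m(\theta,\mu)=\tau\int|S_\tau(\omega)\cap S_\tau(\tilde\omega)|\,d\mu(\tilde\theta).$$

Call $\theta$ *regular* for $\mu$ if none of its three hyperplanes $\{z=j\}$ contains a facet of $\Omega$, and $\mu$-almost no neuron shares a hyperplane with it. Let $\Sigma(\mu)$ be the set of the remaining points. A hyperplane belongs to only six values of $\omega$, and the $\omega$-marginal of $\mu$ has countably many atoms. Hence $\Sigma(\mu)$ is a countable union of fibres $\{\omega=\text{const}\}$, and has zero volume.

**Lemma 2.** *Let $\nu^m\to\nu$ narrowly, with supports in a common compact set, and let $\theta^m\to\theta\notin\Sigma(\nu)$. Then*
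$$O_m(\theta^m,\nu^m)\to0,\qquad Q_m\Psi(\theta^m,\nu^m)\to Q\Psi(\theta,\nu).$$

*Proof.* Choose orthogonal maps $U_m\to I$ with $U_mw=w^m$. Parametrize the $j$-th slab by
$$x_m=U_my+(j+s/\tau-b^m)w^m,\qquad y\perp w,\quad|s|<s_j .$$
The volume element is $dy\,ds/\tau$, and $x_m\to x=y+(j-b)w$.

Distinct hyperplanes meet in an $\mathcal H$-null set. By regularity and Fubini's theorem, for almost every $y$ the point $x$ lies outside $\partial\Omega$, and the neurons having a hyperplane through $x$ form a $\nu$-null set. For such $y$, narrow convergence gives
$$1_\Omega(x_m)\to1_\Omega(x),\qquad\nu^m\{\tilde\theta:x_m\in S_\tau(\tilde\omega)\}\to0,\qquad\nabla P_\tau\nu^m(x_m)\to\nabla P\nu(x).$$
Both claims follow from (1), (4) and dominated convergence. ∎

### 3.2 Proof of Theorem 1

Fix $T>0$. Constants may depend on $T$, but not on $m$.

**Step 1: compactness.** The singular term in (3) does not affect $(c,a)$. Thus $R_k=\max_i(|a_i^k|+|c_i^k|)$ satisfies $R_{k+1}\le R_k+C\eta(1+R_k)$, and is bounded for $k\eta\le T$. Since $\eta\tau$ is bounded, so are all the increments. A bias with $|b|>\sqrt d+2$ does not move. Consequently all neurons stay in a deterministic compact set $K$.

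Say that $x_{kl}$ *hits* neuron $i$ if $x_{kl}\in S_\tau(\omega_i^k)$. Record the hits in the following measure on $[0,T]\times K^2$:
$$\Pi^m=\frac1m\sum_{\text{hits }(i,k,l)}\delta_{((k+1)\eta,\ \theta_i^k,\ \theta_m'(x_{kl}))}.$$
Its mass $\|\Pi^m\|$ has bounded expectation. The $W_1$-variation of $\mu^m$ on $[0,T]$ is at most $C(1+\|\Pi^m\|)$. By Helly's selection theorem, the pairs $(\mu^m,\Pi^m)$ are tight.

**Step 2: the limit balance.** Let $\varphi\in C^2(\Theta)$. The increment of $\varphi(\theta_i^k)$ equals
$$-\frac\eta n\sum_lG_\tau\cdot\nabla\varphi(\theta_i^k)+\sum_{l\,:\,\text{hit}}\big(\varphi(\theta_m'(x_{kl}))-\varphi(\theta_i^k)\big)$$
up to an error of expected size $O(\eta^2)$. Indeed, the error is $O(\eta^2)$ without a hit. It is $O(\eta)$ with one hit, which has probability $O(\eta)$. It is $O(1)$ with several hits, which has probability $O(\eta^2)$.

The first sum is $O(\eta)$, and its conditional mean is $\eta\,V[P\mu^m_{k\eta}]\cdot\nabla\varphi+O(\eta/\tau)$. Its fluctuations add up to a martingale of variance $O(\eta)$. Also, $V[P\mu]$ depends continuously on $\mu\in\mathcal P(K)$, uniformly on $K$.

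Take a subsequence converging in law to $(\mu,\Pi)$. By Skorokhod's theorem and a further extraction, we may assume that almost surely $\Pi^m\to\Pi$ and $\mu_t^m\to\mu_t$ for almost every $t$. The right-continuous representative of $\mu$ then satisfies, for $t<T$,
$$\int\varphi\,d\mu_t=\int\varphi\,d\mu_0+\int_0^t\!\!\int V[P\mu_s]\cdot\nabla\varphi\,d\mu_s\,ds+\int_{s\le t}\big(\varphi(\theta')-\varphi(\theta)\big)d\Pi.\tag{6}$$

**Step 3: regular jumps.** Define $\bar\Pi$ by
$$\int\Psi\,d\bar\Pi=\int_0^T\!\!\int_{\Theta\setminus\Sigma(\mu_t)}Q\Psi_t(\theta,\mu_t)\,d\mu_t(\theta)\,dt .$$
We claim that $\Pi\ge\bar\Pi$ almost surely, and that
$$\mathbb E(\Pi-\bar\Pi)\{s<t\}\le C\int_0^t\mathbb E\,\mu_s(\Sigma(\mu_s))\,ds.\tag{7}$$

Let $\Psi\ge0$ be continuous and let $\varepsilon>0$. In $\int\Psi\,d\Pi^m$, keep only the hits of neurons with $O_m\le\varepsilon$. Let $Z_{kl}$ be the remaining contribution of $x_{kl}$. Expanding its square shows that its conditional second moment is at most $\|\Psi\|_\infty^2\,\varepsilon/\tau$. There are $O(\tau)$ samples, so $\sum Z_{kl}$ is within $C\sqrt\varepsilon$ of its compensator in $L^2$. Therefore
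$$\mathbb E\Big(\int_0^T\!\!\int1_{\{O_m\le\varepsilon\}}Q_m\Psi_t\,d\mu_t^m\,dt-\int\Psi\,d\Pi^m\Big)_+\le C\sqrt\varepsilon+o(1).$$
This inequality depends only on the law of $(\mu^m,\Pi^m)$, so it holds on the Skorokhod space.

When $\mu_t^m\to\mu_t$, represent these measures by random variables $\theta^m\to\theta$. Lemma 2 and Fatou's lemma give
$$\mathbb E\Big(\int\Psi\,d\bar\Pi-\int\Psi\,d\Pi\Big)_+\le C\sqrt\varepsilon .$$
Letting $\varepsilon\to0$, for a countable dense family of $\Psi$, proves $\Pi\ge\bar\Pi$.

Next,
$$\mathbb E\,\Pi\{s<t\}\le\liminf_m\mathbb E\int_0^t\!\!\int Q_m1\,d\mu_s^m\,ds .$$
We use Lemma 2 at regular points and the bound $Q_m1\le C$ at the others. This gives (7).

**Step 4: absence of clusters.** The gradients $\nabla P\mu_t$ are bounded, and
$$\int_\Omega|h'(w\cdot x+b)-h'(\tilde w\cdot x+\tilde b)|\,dx\le C|\omega-\tilde\omega| .$$
Thus $V[P\mu_t]$ is locally Lipschitz with linear growth, uniformly in $t\le T$. Its flow $X_{s,t}$ preserves absolute continuity. Duhamel's formula for (6) gives
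$$\mu_t=X_{0,t}\#\mu_0+\int_{s\le t}\big(\delta_{X_{s,t}\theta'}-\delta_{X_{s,t}\theta}\big)d\Pi\ \le\ X_{0,t}\#\mu_0+\int_{s\le t,\ \theta'\ne\theta}\delta_{X_{s,t}\theta'}\,d\Pi .$$

Consider the nontrivial jumps of $\bar\Pi$ issued from the absolutely continuous part of $\mu_s$. They keep $(c,a)$, whose law is absolutely continuous. By Lemma 1, they give $\omega'$ an absolutely continuous conditional law. Their contribution to the last integral is therefore absolutely continuous.

Let $\mathfrak s(t)$ be the mass of the singular part of $\mu_t$. We have shown that
$$\mathfrak s(t)\le(\Pi-\bar\Pi)\{s\le t\}+C\int_0^t\mathfrak s(s)\,ds.\tag{8}$$
Since $\mu_s(\Sigma(\mu_s))\le\mathfrak s(s)$, inequalities (7), (8) and Gronwall's lemma give $\mathbb E\,\mathfrak s(t)=0$.

By (7), almost surely $\Pi=\bar\Pi$ on $[0,T)$. By (8), almost surely $\mathfrak s(t)=0$ for every $t<T$. Equation (6) is now the integrated form of (5), and $T$ was arbitrary. ∎

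## 4 Long-time behaviour

Fix a kinetic curve. Let $(\theta_t)$ be the piecewise deterministic process [14] with initial law $\mu_0$, drift $V[u_t]$ and mark intensity $\kappa^{-1}\Lambda_\omega$. Its jump rate is bounded by a constant $\Gamma=\Gamma(\kappa,d)$. Its law and $\mu_t$ solve the same linear equation, so they coincide, by Duhamel's formula and Gronwall's lemma in total variation.

Call a neuron *dead* if $H(\omega)=\emptyset$, and *alive* otherwise. The range of $z$ over $\Omega$ is a closed interval of length $\sum_i|w_i|\ge1$. For a dead neuron this interval therefore misses $[-1,1]$, and $(a,\omega)$ never moves again. Live neurons satisfy $|b|\le B:=\sqrt d+1$.

### 4.1 Estimates on the velocity

Set $e(t)=\|u_t-u^\star\|_{H^1(\Omega)}$ and
$$M_t(\omega)=e(t)+\sum_j\sup_{q>0}\frac1q\int_{\{x\in\Omega:\,|z-j|\le q\}}|\nabla(u_t-u^\star)|\,dx .$$
Write the drift of $(a,\omega)$ as
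$$\dot a=-\psi_t(\omega),\qquad\dot\omega=-aW_t(\omega).\tag{9}$$
The mean velocity of the bias, jumps included, is
$$v_t(\theta)=-a\Big[\int_\Omega h'(z)(\bar u_t-f)\,dx+\sum_j\gamma_j\int_{H_j(\omega)}w\cdot\nabla u_t\,d\mathcal H\Big].$$

**Lemma 3.** *With constants depending only on $f$ and $d$, the following hold.*

1. *$\|M_t-e(t)\|_{L^2(\mathcal C)}\le Ce(t)$, and $M_t\le C\|u_t-u^\star\|_{W^{1,\infty}}$.*
2. *$\int_{H(\omega)}|\nabla(u_t-u^\star)|\,d\mathcal H\le M_t(\omega)$, and $|v_t(\theta)|\le C|a|M_t(\omega)$.*
3. *$|\psi_t|\le Ce(t)$, $|W_t|\le C(1+e(t))$, and*
$$|\psi_t(\omega)-\psi_t(\tilde\omega)|\le CM_t(\omega)|\omega-\tilde\omega|,\qquad|W_t(\omega)-W_t(\tilde\omega)|\le C(1+M_t(\omega))|\omega-\tilde\omega| .$$

*Proof.* Fix $w$, and integrate $|\nabla(u_t-u^\star)|$ over the section $\Omega\cap\{w\cdot x=p\}$. The resulting function of $p$ has $L^2$ norm at most $Ce(t)$, by the Cauchy–Schwarz inequality. The Hardy–Littlewood theorem gives the first bound in (1), and the second is immediate.

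This function is continuous on the closed interval where the section is nonempty. Letting $q\to0$ gives the first bound in (2). For $u_t=u^\star$, the bracket defining $v_t$ vanishes, by Green's formula between consecutive hyperplanes and the Neumann condition. Subtracting this identity gives the second bound.

For (3), the weak formulation yields
$$\psi_t=\int_\Omega h'(z)\,w\cdot\nabla(u_t-u^\star)+\bar u_t\int_\Omega h(z).$$
The field $W^\star$ associated with $u^\star$ is bounded and Lipschitz, and
$$W_t-W^\star=\int_\Omega h'(z)\big((\nabla(u_t-u^\star)+\bar u_tx)^\perp,\ \bar u_t\big)\,dx .$$
Finally, $h'(z)\ne h'(\tilde z)$ forces $|z-j|\le C|\omega-\tilde\omega|$ for some $j$. The estimates follow from the definition of $M_t$. ∎

### 4.2 An accurate network must jump

**Lemma 4.** *If $f\not\equiv0$, there is $c_0=c_0(f,d)>0$ such that*
$$\int_\Theta\int_{H(\omega)}\min(|a|,|A(x)|)\,d\mathcal H\,d\mu_t\ \ge\ c_0-Ce(t).$$

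*Proof.* The field $\nabla u_t$ is continuous. Its derivative in the interior of $\Omega$ is the measure
$$\sum_j\gamma_j\int a\,w\otimes w\ \mathcal H|_{H_j(\omega)}\,d\mu_t .$$
Let $N(p)=\sqrt{1+|p|^2}$. The chain rule holds for continuous functions of bounded variation, by mollification, and gives
$$D\big(N(\nabla u_t)\big)=\sum_j\gamma_j\int\frac{A\,w}{N(\nabla u_t)}\ \mathcal H|_{H_j(\omega)}\,d\mu_t.\tag{10}$$
Note that $|A|/N(\nabla u_t)\le\min(|a|,|A|)$.

The function $N(\nabla u^\star)$ is not constant, because $\nabla u^\star$ vanishes at the origin but not identically. Choose a smooth field $\zeta$, compactly supported in the interior of $\Omega$, with $|\zeta|\le1$ and
$$\int_\Omega N(\nabla u^\star)\operatorname{div}\zeta=:2c_0>0 .$$
Test (10) against $\zeta$, and use that $N$ is $1$-Lipschitz and $|\gamma_j|\le2$. ∎

Identity (10) is the rigidity property mentioned in the abstract: if almost all jumps vanish, then $|\nabla u_t|$ is constant.

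*Proof of Proposition 1.* Put $e_\infty=\|u_t-u^\star\|_{W^{1,\infty}}$ and take $\varphi=b^2$ in (5). Lemmas 3 and 4 and the Cauchy–Schwarz inequality give
$$\frac d{dt}\int b^2d\mu_t=2\int b\,v_t\,d\mu_t+\kappa\iint r^2A^2\,d\Lambda_\omega\,d\mu_t\ \ge\ -CRe_\infty+C^{-1}\kappa\,(c_0-Ce_\infty)_+^2 .$$
Only live neurons move, and their jumps have size at most $C\kappa R^2$, so $\int b^2d\mu_t$ is bounded. If $\limsup e_\infty<c\min(1,\kappa/R)$ with $c$ small, the right-hand side is eventually bounded below by a positive constant. This is a contradiction. ∎

Two difficulties remain for Theorem 2. The weights may be unbounded, and a small $H^1$ error says nothing about $\nabla u_t$ on the thin sets where the neurons might gather.

### 4.3 Counting the jumps

Suppose that Theorem 2 is false. Then there is a sequence of kinetic curves and horizons such that
$$\frac{1+R_0}T\to0,\qquad\frac1T\int_0^Te(t)\,dt\to0.\tag{11}$$
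Limits and $o(1)$ terms refer to this sequence, whose index we omit. By Lemma 3,
$$\sup_{t\le T}|a_t|\le a_{\max}:=R_0+C\int_0^Te=o(T).\tag{12}$$

For a property of a jump, which may involve the whole trajectory, define its *frequency* by
$$\mathbf F(\text{property})=\frac1T\,\mathbb E\,\#\{\text{jumps in }[0,T]\text{ with this property}\}.$$
This is a measure of mass at most $\Gamma$ on pairs (trajectory, jump).

Fix $r_0>0$ with $\int_{|r|\ge r_0}p_j\ge\frac12$ for all $j$, and set $A_0=3B/(\kappa r_0)$. A jump with $|A|\ge A_0$ and $|r|\ge r_0$ kills the neuron. A neuron dies at most once, so
$$\mathbb E\int_0^T\mathcal H\{x\in H(\omega_t):|A(x)|\ge A_0\}\,dt\le2\kappa.\tag{13}$$

**Lemma 5.** *There is $\delta>0$ such that $\liminf\mathbf F(\delta\text{-good})>0$.*

*Proof.* Average the inequality of Lemma 4 over $[0,T]$. By (12) and (13), the region $|A|\ge A_0$ contributes at most $2\kappa a_{\max}/T=o(1)$. The region $\min(|a|,|A|)<\delta$ contributes at most $C\delta$. On the rest, the integrand is at most $A_0$. For small $\delta$, this remaining region therefore eventually has average measure at least $c_0/(2A_0)$.

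Decrease $\delta$ so that $A_0\le1/\delta$ and the values of $r$ allowed in Definition 2 have $p_j$-mass at least $\frac12$. The frequency is then eventually at least $c_0/(4\kappa A_0)$. ∎

We shall contradict Lemma 5.

### 4.4 The drift does not focus the neurons

Fix $\delta,L>0$. Consider a $\delta$-good jump at time $t_0$, ending at $(a_0,\omega_0)$. Let $(\hat a_t,\hat\omega_t)$ solve (9) from this point, on the window
$$I=\Big[t_0,\ t_0+\frac L{1+|a_0|}\Big].$$

**Lemma 6.** *One can discard $\delta$-good jumps of frequency $o(1)$, according to the value of $(t_0,a_0,\omega_0)$, so that the remaining set $\mathcal G$ has the following properties.*

1. *On $\mathcal G$ we have $I\subset[0,T]$ and, uniformly, $\frac1{|I|}\int_IM_t(\hat\omega_t)\,dt=o(1)$. In particular, $\hat a_t=a_0+o(1)$ on $I$.*
2. *For every Borel function $g\ge0$,*
$$\int_{\mathcal G}\frac1{|I|}\int_Ig(\hat\omega_t)\,dt\,d\mathbf F\le C_{\delta,L}\int_{\mathcal C}g\,d\omega .$$

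*Proof.* By Lemma 1, the distribution of $(t_0,a_0,\omega_0)$ under $\mathbf F$, restricted to $\delta$-good jumps, has the form
$$\frac{dt_0}T\ \mu_{t_0}(da_0)\ p(t_0,a_0,\omega_0)\,d\omega_0,\qquad p\le C_\delta,\quad\int p\,d\omega_0\le\Gamma.\tag{14}$$

Let $\varepsilon=\big(\frac1T(1+\int_0^Te)\big)^{1/2}$, which tends to zero. Discard the times $t_0>T-L$, and those at which the maximal function of $e1_{[0,T]}$ exceeds $\varepsilon$. By the weak $(1,1)$ inequality, their frequency is $o(1)$. For the remaining times, $\int_Ie\le\varepsilon|I|$.

Fix such a $t_0$, and fix $a_0$. For $t\in I$, let
$$E_t=\Big\{\omega_0:\int_{t_0}^tM_s(\hat\omega_s)\,ds\le\sqrt\varepsilon\,|I|\Big\}.$$
Take two trajectories starting in $E_t$ at distance $D_0$. Denote the distances between their components by $D_a$ and $D_\omega$, so that $D_a(t_0)=0$. Evaluate $M$ along the first trajectory. Lemma 3 gives, on $[t_0,t]$,
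$$\dot D_a\le CMD_\omega,\qquad|\dot D_\omega|\le q\,(D_a+D_\omega),\qquad q:=C(1+|a_0|)(1+M).$$
Here $\int q\le q_L:=2CL$. Gronwall's lemma yields successively
$$D_a+D_\omega\le e^{2q_L}D_0,\qquad D_a\le C\sqrt\varepsilon\,Le^{2q_L}D_0,$$
$$D_\omega(t)\ge e^{-q_L}D_0-q_L\sup D_a\ge\tfrac12e^{-q_L}D_0,$$
the last inequality holding once $\varepsilon$ is small.

Thus $\omega_0\mapsto\hat\omega_t$ has a Lipschitz inverse on the image of $E_t$. It sends $1_{E_t}p\,d\omega_0$ to a measure of mass at most $\Gamma$ and density at most $C_{\delta,L}$. By Lemma 3(1),
$$\int_{E_t}M_t(\hat\omega_t)\,p\,d\omega_0\le C_{\delta,L}\,e(t).$$
Integration over $I$ gives
$$\int\min\Big(\int_IM_t(\hat\omega_t)\,dt,\ \sqrt\varepsilon\,|I|\Big)p\,d\omega_0\le C_{\delta,L}\,\varepsilon|I| .$$
The jumps with $\omega_0\notin E_{\max I}$ therefore have frequency $O(\sqrt\varepsilon)$, and we discard them. Property (1) follows from the definition of $E_t$, and property (2) from the density bound. ∎

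### 4.5 Large weights

**Lemma 7.** *For every $\delta>0$, $\ \lim_{R\to\infty}\limsup\mathbf F(\delta\text{-good},\,|a|>R)=0$.*

*Proof.* The Hessian of $u^\star$ vanishes almost everywhere on $\{\nabla u^\star=0\}$. Since $f\ne0$ almost everywhere, this set is null. By Fubini's theorem,
$$\text{for almost every }\omega,\quad w\cdot\nabla u^\star\ne0\quad\mathcal H\text{-almost everywhere on }H(\omega).\tag{15}$$
The continuous, compactly supported function
$$Y(\omega)=\int_{H(\omega)}\operatorname{dist}(x,\partial\Omega)\,|w\cdot\nabla u^\star|\,d\mathcal H$$
is therefore positive at almost every live $\omega$.

Let $\epsilon>0$. Jumps ending at a dead neuron have frequency at most $1/T$. By (14), there is $y_0>0$ such that the $\delta$-good jumps with $Y(\omega_0)<2y_0$ have frequency at most $\epsilon+o(1)$.

Consider the other $\delta$-good jumps in $\mathcal G$. The point $\hat\omega_t$ moves by at most $CL$ during $I$. We choose $L$ so small that $Y(\hat\omega_t)\ge y_0$ throughout. There is then $y_1>0$, depending only on $y_0,f,d$, such that
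$$\mathcal H\{x\in H(\hat\omega_t):|\hat w_t\cdot\nabla u^\star|\ge2y_1\}\ge2y_1 .$$
By Lemma 6(1), eventually $M_t(\hat\omega_t)\le y_1^2$ on at least half of $I$. At those times, Lemma 3(2) and Markov's inequality give
$$\mathcal H\{x\in H(\hat\omega_t):|\hat w_t\cdot\nabla u_t|\ge y_1\}\ge y_1 .$$
If $|a_0|>R:=1+A_0/y_1$, then $|A|\ge A_0$ on this set.

With conditional probability at least $e^{-\Gamma L}$, the neuron makes no further jump during $I$. The windows on which this happens are disjoint. Each jump under consideration thus contributes, in expectation, at least
$$\frac{e^{-\Gamma L}\,y_1L}{2(1+a_{\max})}$$
to the left-hand side of (13). The expected number of these jumps is $O(1+a_{\max})=o(T)$. Hence $\limsup\mathbf F(\delta\text{-good},|a|>R)\le\epsilon$. ∎

### 4.6 Bounded weights

Let $\mathcal G_{\delta,R}$ be the set of $\delta$-good jumps with $|a|\le R$. We first extend Lemma 6 from the drift to the whole trajectory.

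**Lemma 8.** *For all $\delta,R,L>0$, the integral $\int_{t_0}^{t_0+L}M_t(\omega_t)\,dt$ tends to zero in $\mathbf F$-measure on $\mathcal G_{\delta,R}$.*

*Proof.* Apply Lemma 6 with $L(1+R)$ in place of $L$, so that $I$ contains $[t_0,t_0+L]$. This proves the assertion for the integral stopped at the next jump.

We claim that, for every $\epsilon>0$, there is $\delta'>0$ with the following property. Outside a subset of $\mathcal G_{\delta,R}$ of frequency $\epsilon+o(1)$, the next jump belongs to $\mathcal G_{\delta',R+1}$ whenever it occurs within time $L$.

On $\mathcal G\cap\mathcal G_{\delta,R}$ we eventually have $\delta/2\le|\hat a_t|\le R+1$. For small $\delta'$, a mark is then $\delta'$-good provided $r$ satisfies Definition 2 and
$$|w\cdot\nabla u^\star(x)|>4\delta'/\delta,\qquad|\nabla(u_t-u^\star)(x)|\le2\delta'/\delta .$$
By Lemma 3(2), the rate of the other marks is at most $g_{\delta'}(\hat\omega_t)+C_{\delta,\delta'}M_t(\hat\omega_t)$, where
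$$g_{\delta'}(\omega)=\kappa^{-1}\Lambda_\omega\big\{|w\cdot\nabla u^\star|\le4\delta'/\delta\ \text{ or }\ |r|<\delta'\ \text{ or }\ p_j(r)>1/\delta'\big\}.$$
By (15) and dominated convergence, $\int g_{\delta'}\,d\omega\to0$ as $\delta'\to0$. The claim follows from the two parts of Lemma 6.

On a trajectory, distinct jumps have distinct successors. Hence the frequency of jumps whose successor lies in a given set, before time $T$, is at most the frequency of that set. The claim now proves by induction on $k$, simultaneously for all $\delta,R,L$, that the integral stopped at the $k$-th subsequent jump tends to zero in measure.

Finally, the conditional probability of at least $k$ jumps within time $L$ is at most $\Gamma L/k$. Let $k\to\infty$. ∎

**Lemma 9.** *For all $\delta,R>0$, $\ \mathbf F(\mathcal G_{\delta,R})\to0$.*

*Proof.* Start a *block* at a jump of $\mathcal G_{\delta,R}$, at time $t_0$. End it at the first time $t_1$ at which
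$$t_1-t_0=L\qquad\text{or}\qquad\int_{t_0}^{t_1}M_t(\omega_t)\,dt=1 .$$
During the block, $|a|\le R+C$. We show that the conditional expected number of $\delta$-good jumps in $(t_0,t_1]$ is at most a constant $C_1$ independent of $L$. We may assume that the neuron is alive at time $t_0$.

Let $\chi(b)=\sqrt{1+b^2}$. Dynkin's formula, conditionally on the past at $t_0$, reads
$$\mathbb E\sum_{\text{jumps in }(t_0,t_1]}\big[\chi(b')-\chi(b)-\chi'(b)(b'-b)\big]=\mathbb E\,\chi(b_{t_1})-\chi(b_{t_0})-\mathbb E\int_{t_0}^{t_1}\chi'(b_t)\,v_t(\theta_t)\,dt .$$
All terms on the left are nonnegative. A $\delta$-good jump has $|b|\le B$ and $|b'-b|\ge\kappa\delta^2$, so its term is bounded below by a positive constant.

The integral on the right is bounded by Lemma 3(2). The drift cannot take $b$ outside $[-B,B]$, and a jump that does so is the last one. Therefore
$$|b_{t_1}|\le B+C_R\Big(\|\nabla u^\star\|_\infty+\sum_{\text{jumps in }(t_0,t_1]}|\nabla(u_t-u^\star)(x)|\Big).$$
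The last sum has expectation at most $C\,\mathbb E\int_{t_0}^{t_1}M_t(\omega_t)\,dt\le C$. This proves the bound $C_1$.

Now cover $\mathcal G_{\delta,R}$ by successive blocks, each starting at the first jump of this set not yet covered. At most $T/L+1$ blocks of length $L$ start in $[0,T]$. By Lemma 8, the expected number of shorter blocks is $o(T)$. Hence
$$\limsup\mathbf F(\mathcal G_{\delta,R})\le\frac{1+C_1}L,$$
and $L$ is arbitrary. ∎

### 4.7 Proof of Theorem 2 and Corollary 1

Lemmas 7 and 9 show that $\mathbf F(\delta\text{-good})\to0$ for every $\delta>0$. This contradicts Lemma 5. No sequence satisfies (11), and Theorem 2 follows.

For the corollary, let $K$ be the compact set of Section 3.2. The functional
$$\mu\mapsto\frac1T\int_0^T\|P\mu_t-u^\star\|_{H^1}\,dt$$
is continuous on $L^1(0,T;\mathcal P(K))$. By Theorems 1 and 2, it is almost surely at least $\varepsilon_0$ under every limit law. Since $\|P_\tau\mu-P\mu\|_{H^1}\le C\tau^{-1/2}$ on $\mathcal P(K)$, the Portmanteau theorem gives the result. ∎

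## 5 Conclusion

With sharpness $\tau=m$ and learning rate $1/(2nm)$, the infinite-width limit of stochastic training is a jump equation. An accurate network must keep its neurons jumping, because the Poisson solution does not solve an eikonal equation. Near that solution, however, the bias of a neuron is almost a martingale that stops when it leaves a bounded interval, so it cannot keep making jumps of a fixed size. The compact support of the activation, which underlies the convergence argument of [1], is here one of the reasons for the failure.

These results do not conflict with the convergence theorem of [1], which concerns exact gradients at fixed $\tau$. Nor do they conflict with its experiments, which use a finite data set and stop at time $2$.

Two questions remain open. We have not proved uniqueness of kinetic curves; Corollary 1 does not need it, since Theorem 2 covers all of them. Also, $\varepsilon_0$ is obtained by contradiction, and we do not know whether the smallest long-time error tends to zero with $\kappa$.

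## References

[1] M. Dus, V. Ehrlacher. Numerical solution of Poisson partial differential equation in high dimension using two-layer neural networks. arXiv:2305.09408.

[2] W. E, B. Yu. The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. *Commun. Math. Stat.* 6, 2018.

[3] J. Lu, Y. Lu, M. Wang. A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations. *COLT*, 2021.

[4] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[5] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.

[6] J. Sirignano, K. Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. *SIAM J. Appl. Math.* 80, 2020.

[7] V. De Bortoli, A. Durmus, X. Fontaine, U. Şimşekli. Quantitative propagation of chaos for SGD in wide neural networks. arXiv:2007.06352.

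[8] M. Burger, A. Rossi. Analysis of kinetic models for label switching and stochastic gradient descent. arXiv:2207.00389.

[9] On the failure of ReLU activation for physics-informed machine learning. arXiv:2512.11184.

[10] C. Esteve-Yagüe, R. Tsai, S. Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716.

[11] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[12] S. Dereich, R. Graeber, A. Jentzen. Non-convergence of Adam and other adaptive stochastic gradient descent optimization methods for non-vanishing learning rates. arXiv:2407.08100.

[13] G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 2008.

[14] M. H. A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. *J. Roy. Statist. Soc. B* 46, 1984.
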